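\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\Rhda}{R^{\mathrm{HDA}}_{\max}}
\newcommand{\Ravg}{R^{*}_{\mathrm{avg}}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Finite Blocklength Bounds\\
for PUF-Based Tamper Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Physical Unclonable Function (PUF) wrapped around a device can keep a key
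secret from an attacker who destroys some of its cells and reads the others.
Maringer and Hiller bounded the key rate of such a PUF to second order, for
independent and identically distributed cells, a finite quantizer and fixed
error and secrecy parameters. Their proof imports the finite blocklength
theories of wiretap channels and of secret key agreement. We prove the bounds
directly, quoting only the Berry--Esseen theorem. We first fix a list of additive
masks that makes \emph{every} code secret for \emph{every} key, and then choose
the codewords greedily. Each step is one averaging argument, and no hashing,
concentration inequality or expurgation is needed. The same masks give a short
proof that two-way communication attains the converse bound for finite Markov
sources. Along the way we correct the dispersion constant in one of the original
statements.
\end{abstract}

\section{Introduction}

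A tamper protection foil contains many capacitive cells whose values are set by
manufacturing variations. During enrollment these values are quantized, a
codeword is added to them, and the sum is stored as public helper data. The
device later recovers its key from the helper data and a noisy measurement. An
attacker can measure as well, but only after drilling through the foil, which
erases some of the cells.

Maringer and Hiller \cite{MH25} asked how many key bits such a helper data
algorithm (HDA) can protect with $n$ cells. Their main result is an
achievability bound and a converse bound with remainder $\cO(\log(n)/n)$. They
state these for a general source (Theorems 11 and 12) and evaluate them for a
digital and an analog attacker (Theorems 13 to 16). The leading terms give
their capacity results (Theorems 9 and 10).

Our goal is a proof that can be checked without the theory behind these bounds.
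The usual construction starts from a reliable code and hashes or partitions it
to make it secret. One must then show that all parts of the partition are
secret at once. We proceed in the opposite order. A small mask makes the PUF
response look uniform to the attacker, and a translate of the uniform
distribution is uniform. Hence any codeword can be added afterwards, and what
is left is a packing problem with no attacker in it.

\subsection{Related Works}

Key agreement from correlated sources goes back to \cite{Mau93,AC93}. The
ingredients of our proof are also known. Adding a random mask to a message word
is the idea of Wyner's coset coding \cite{Wyn75}, which Hiller and \"Onalan
applied to PUFs \cite{HO17}. That a short pad flattens a source of high entropy
underlies entropic security \cite{RW02,DS05}. Secrecy is derived from
flattening or from symmetry for linear codes and lattices in
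\cite{BT12,LLBS14,PB23}. Lemma~\ref{lem:mask} is the standard variance estimate
of soft covering \cite{Hay06,Cuf13}, truncation without renormalization is used
in \cite{Hay13}, and the greedy choice of codewords is Feinstein's
\cite{Fei54}. Our converse is the test of Tyagi and Watanabe \cite{TW15},
written as a direct count. The stop signal and the final coupling in
Section~\ref{sec:twoway} come from Hayashi, Tyagi and Watanabe \cite{HTW16}.
Our contribution is an arrangement of these ideas in which the other steps of
the known proofs become unnecessary.

\subsection{Main Results}

For an independent and identically distributed (iid) source whose enrolled
symbol has a finite alphabet, and for fixed error probability $\varepsilon>0$
and secrecy parameter $\delta>0$ with $\varepsilon+\delta<1$, we give:
\begin{itemize}
\item A direct proof of the achievability and converse bounds of \cite{MH25}
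(Theorem~\ref{th:main}). The code is fixed, and it meets both constraints for
each individual key.
\item The bounds for the digital and the analog attacker from one computation
(Theorem~\ref{th:puf}). The quantization helper data is treated exactly, so an
empirical assumption of \cite{MH25} is not needed.
\item A short proof of the theorem of \cite{HTW16} that interaction attains the
converse for finite Markov sources (Theorem~\ref{th:twoway}). This gives the
equality in \cite[Thm.~14]{MH25}, with a corrected dispersion
(Remark~\ref{rem:dispersion}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:sota} compares the known proofs with ours, and
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:oneshot}
contains the two core arguments. Section~\ref{sec:finite} deduces the main
theorem and Section~\ref{sec:puf} evaluates it for the foil.
Section~\ref{sec:twoway}, which is not needed for HDAs, treats two-way
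communication. Section~\ref{sec:summary} concludes.

\section{State of the Art}\label{sec:sota}

\paragraph{Random Partitions}
The proof in \cite{MH25} turns the source into a wiretap channel and applies
the bounds of Yang, Schaefer and Poor \cite{YSP19}. There a channel code is
partitioned at random. Secrecy for every message then takes a soft covering
bound, Hoeffding's reduction for sampling without replacement, McDiarmid's
inequality and a union bound over the messages \cite[Lemmas 3 and 4]{YSP19}. We
keep only the variance estimate inside the first of these four steps.

\paragraph{Hashing and Position-Based Coding}
The shortest one-way argument we know of is \cite[Cor.~2]{SPS19}. It uses two
universal hash families with public seeds, a leftover hash lemma that accounts
for the published bits, and an expansion of the smooth min-entropy. It yields
average secrecy with $Q^{-1}(\delta/2)$ in place of $Q^{-1}(\delta)$. The sharp
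constant, secrecy for every key and an HDA with a fixed code each require a
further step. Wilde's position-based argument \cite{Wil26} covers quantum
outputs. It also averages over messages, and fixing its codebook controls only
the sum of the two errors. In our proof the two constraints are met one after
the other, so none of these conversions arises.

\paragraph{Interactive Protocols}
The two-way result \cite[Thm.~5]{HTW16} combines incremental random binning
with the leftover hash lemma. Its analysis separates likely from unlikely slices
of the information spectrum and bounds the min-entropy conditioned on each
likely slice. We replace this analysis by applying Lemma~\ref{lem:mask} once
per round.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are binary, $[M]=\{1,\dots,M\}$, and $Q$ is the standard Gaussian
tail function. We write $\|\cdot\|$ for the $\ell^1$ norm of a function or
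signed measure, and $d(P,P')=\frac12\|P-P'\|$.

A source is a triple $(X,Y,Z)$ with $X$ in a finite set $\cX$. The variables
$Y$ and $Z$ take values in standard Borel spaces, so they may be continuous. Put
\[
\imath(X|Y)=-\log P_{X|Y}(X|Y),\qquad
\imath(X;Y|Z)=\imath(X|Z)-\imath(X|Y,Z).
\]
Their means are $H(X|Y)$ and $I(X;Y|Z)$, and both add up over independent
samples. Summing the conditional probabilities that are at most $2^{-t}$ gives
\begin{equation}\label{eq:tail}
\Pr(\imath(X|Y)\ge t)\le|\cX|\,2^{-t},
\end{equation}
and likewise for any other conditioning variable. In particular all moments of
these quantities are finite.

\subsection{Key Agreement and Helper Data Algorithms}

Alice observes $X$ and Bob observes $Y$. Using independent local randomness,
they exchange finitely many public messages from finite sets and output
$K_A,K_B\in[M]$. The transcript is $F$, and Eve's view is $E=(F,Z)$.

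\begin{definition}
A protocol is an $(\varepsilon,\delta)_{\max}$ protocol if $K=K_A$ is uniform
and, for every $k\in[M]$,
\[
\Pr(K_B\ne k\mid K=k)\le\varepsilon,\qquad d(P_{E|K=k},P_E)\le\delta .
\]
It is an $(\varepsilon,\delta)_{\mathrm{avg}}$ protocol if some random variable
$K\in[M]$, jointly distributed with the run, satisfies
\[
\Pr(K_A=K_B=K)\ge1-\varepsilon,\qquad
d(P_{KE},P_K^{\mathrm{unif}}P_E)\le\delta .
\]
\end{definition}

The second notion is that of \cite{HTW16}, which \cite{MH25} adopts, and it
follows from the first. Since $P_E$ is a mixture of the laws $P_{E|K=k}$, the
triangle inequality gives, for any finite measure $\mu$,
\begin{equation}\label{eq:reference}
d(P_{E|K=k},P_E)\le\tfrac12\|P_{E|K=k}-\mu\|+\tfrac12\|P_E-\mu\|
\le\max_{k'}\|P_{E|K=k'}-\mu\| .
\end{equation}

\begin{definition}
Let $X$ lie in a finite abelian group $G$. In an \emph{HDA}, Alice draws a
uniform key $K$ independently of the source, maps it to $C\in G$ with a fixed
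public stochastic encoder, and sends the single message $F=X+C$.
\end{definition}

Alice is the enrollment phase and Bob is the reconstruction phase. For $n$ iid
samples we identify $\cX^n$ with $G=\mathbb{Z}_{|\cX|}^n$. Let
$\Rhda(n,\varepsilon,\delta)$ be the supremum of $\frac1n\log M$ over all
$(\varepsilon,\delta)_{\max}$ HDAs, and let $\Ravg(n,\varepsilon,\delta)$ be
the supremum over all $(\varepsilon,\delta)_{\mathrm{avg}}$ protocols. Each
finite length key rate considered in \cite{MH25} lies between these two, so it
suffices to bound the first from below and the second from above.

\subsection{Normal Approximation}

Let $\Sigma_n$ be a sum of $n$ iid copies of a variable $T$ with variance $V$
and finite third absolute moment. For $0<p<1$ put
\[
\tau_n(T,p)=n\,\Ex T-\sqrt{nV}\,Q^{-1}(p).
\]
If $V>0$, the Berry--Esseen theorem \cite[Sec.~XVI.5]{Fel71} states that
$|\Pr(\Sigma_n\le\tau_n(T,p))-p|\le B/\sqrt n$, where $B$ depends only on the
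law of $T$. Moving the threshold by a constant $c$ changes the Gaussian
probability by $(c\,|Q'(Q^{-1}(p))|+o(1))/\sqrt{nV}$. Hence, for fixed $p$ and
$\kappa>0$, every sufficiently large constant $c$ satisfies
\begin{equation}\label{eq:BE}
\Pr(\Sigma_n\le\tau_n(T,p)-c)\le p-\frac{\kappa}{\sqrt n},\qquad
\Pr(\Sigma_n\le\tau_n(T,p)+c)\ge p+\frac{\kappa}{\sqrt n}
\end{equation}
for all large $n$. This also holds for $V=0$, when the two probabilities are
$0$ and $1$.

\section{Achievability and Converse Bounds for a Single Block}
\label{sec:oneshot}

\subsection{Achievability by Masking}

Let $G$ be an abelian group of order $N$. For a function $f$ on $G$ and a list
$b=(b_1,\dots,b_L)$ of elements of $G$, called masks, put
\[
f_b(g)=\frac1L\sum_{l=1}^Lf(g-b_l),\qquad
\overline f=\frac1N\sum_{g\in G}f(g).
\]

\begin{lemma}\label{lem:mask}
If $0\le f\le\gamma$, $\|f\|\le1$, and the masks are independent and uniform on
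$G$, then $\Ex\|f_b-\overline f\|\le\sqrt{N\gamma/L}$.
\end{lemma}
\begin{proof}
For fixed $g$, the terms $f(g-b_l)$ are independent, with mean $\overline f$
and second moment at most $\gamma/N$. Thus
$\Ex|f_b(g)-\overline f|\le\sqrt{\Var f_b(g)}\le\sqrt{\gamma/(NL)}$. Now sum
over $g$.
\end{proof}

\begin{proposition}\label{prop:ach}
Let $X\in G$. For all positive integers $M,L$ and all real $s,t$ there is an
$(\varepsilon,\delta)_{\max}$ HDA with $M$ keys, where
\[
\varepsilon=\Pr(\imath(X|Y)>s)+\frac{(M-1)L\,2^s}{N},\qquad
\delta=\Pr(\imath(X|Z)<t)+\sqrt{\frac{N2^{-t}}{L}} .
\]
\end{proposition}
\begin{proof}
Alice draws $U$ uniformly from $[L]$ and publishes
\[
F=X+b_U+a_K .
\]
We first choose the masks $b_1,\dots,b_L$ and then the words $a_1,\dots,a_M$.

\emph{Secrecy.} Let $f^z(x)=P_{X|Z}(x|z)$ if this value is at most $2^{-t}$,
and $f^z(x)=0$ otherwise. By Lemma~\ref{lem:mask}, averaged over $Z$, we can fix
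a list $b$ with $\Ex\|f^Z_b-\overline{f^Z}\|\le\sqrt{N2^{-t}/L}$. Given $K=k$
and $Z=z$, the law of $F$ is $g\mapsto f^z_b(g-a_k)$ plus a nonnegative
function of total mass $\Pr(\imath(X|Z)<t\mid Z=z)$. A translation does not
change the distance to a constant. Therefore the measure
$\mu(g,\mathrm dz)=\overline{f^z}\,P_Z(\mathrm dz)$ satisfies
\[
\|P_{E|K=k}-\mu\|\le\Pr(\imath(X|Z)<t)+\Ex\|f^Z_b-\overline{f^Z}\|\le\delta
\]
for every $k$, whatever the words are. Secrecy follows from
\eqref{eq:reference}.

\emph{Reliability.} At most $2^s$ values $x$ have $P_{X|Y}(x|y)\ge2^{-s}$, so
the set
\[
D_y=\{x+b_l:\ P_{X|Y}(x|y)\ge2^{-s},\ l\in[L]\}
\]
has at most $L2^s$ elements. Bob outputs the smallest $k$ with $F\in a_k+D_Y$,
or $1$ if there is none. Given $K=k$, he is correct unless $\imath(X|Y)>s$ or
\[
X+b_U+a_k\in\bigcup_{i<k}(a_i+D_Y).
\]
Suppose $a_1,\dots,a_{k-1}$ have been chosen. Averaged over $a_k\in G$, the
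last event has probability at most $(k-1)L2^s/N$. Fix a value $a_k$ that meets
this bound. Later words do not affect the event.
\end{proof}

Notice that Bob recovers neither $X$ nor the mask. This is why the masks need
no distance property and can be chosen for secrecy alone.

\subsection{Converse}

\begin{proposition}\label{prop:conv}
For every $\eta>0$, an $(\varepsilon,\delta)_{\mathrm{avg}}$ protocol with $M$
keys satisfies
\[
\Pr\bigl(\imath(X;Y|Z)\le\log(\eta^2M)\bigr)\le\varepsilon+\delta+2\eta .
\]
This holds even if Alice and Bob are also given $Z$.
\end{proposition}
\begin{proof}
Let $P'$ be the law of a run on the source $P_{X|Z}P_{YZ}$, in which $X$ and $Y$
are independent given $Z$. The true run has density $2^{\imath(X;Y|Z)}$ with
respect to $P'$. Given $(x,y,z)$, the probability of a transcript $f$ with
outputs $k,k'$ is a product $\alpha(f,k,x,z)\,\beta(f,k',y,z)$, where $\alpha$
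collects Alice's moves and $\beta$ collects Bob's. Hence $K_A$ and $K_B$ are
independent given $E$ under $P'$.

The list $\mathcal L(e)=\{k:P'(K_B=k\mid E=e)>1/(\eta M)\}$ has at most $\eta M$
entries. Let $\mathcal A$ be the event $K_A=K_B\notin\mathcal L(E)$. Conditional
independence gives $P'(\mathcal A)\le1/(\eta M)$. In the true run, secrecy gives
$\Pr(K\in\mathcal L(E))\le\eta+\delta$. Therefore
\[
1-\varepsilon-\delta-\eta\le\Pr(\mathcal A)
\le\Pr\bigl(\imath(X;Y|Z)>\log(\eta^2M)\bigr)+\eta^2M\,P'(\mathcal A),
\]
and the last term is at most $\eta$.
\end{proof}

\section{Secret Key Rates for Finite Lengths}\label{sec:finite}

\begin{theorem}\label{th:main}
Fix a source $(X,Y,Z)$ with finite $\cX$, fix $\varepsilon,\delta\in(0,1)$, and
put
\[
V_1=\Var\imath(X|Y),\qquad V_2=\Var\imath(X|Z),\qquad V_c=\Var\imath(X;Y|Z).
\]
For $n$ iid samples,
\begin{equation}\label{eq:ach}
\Rhda(n,\varepsilon,\delta)\ge I(X;Y)-I(X;Z)
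-\sqrt{\frac{V_1}{n}}\,Q^{-1}(\varepsilon)
-\sqrt{\frac{V_2}{n}}\,Q^{-1}(\delta)-\cO\Bigl(\frac{\log n}{n}\Bigr).
\end{equation}
If $\varepsilon+\delta<1$, then also
\begin{equation}\label{eq:conv}
\Ravg(n,\varepsilon,\delta)\le I(X;Y|Z)
-\sqrt{\frac{V_c}{n}}\,Q^{-1}(\varepsilon+\delta)
+\cO\Bigl(\frac{\log n}{n}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Take $c$ large enough for \eqref{eq:BE} with $\kappa=3$, and let $n$ be large.
Apply Proposition~\ref{prop:ach} to $(X^n,Y^n,Z^n)$, with $N=|\cX|^n$ and
\begin{align*}
t&=\tau_n(\imath(X|Z),\delta)-c, & L&=\lceil nN2^{-t}\rceil,\\
s&=\tau_n(\imath(X|Y),1-\varepsilon)+c, &
M&=\lceil N2^{-s}/(\sqrt n\,L)\rceil .
\end{align*}
The two tail probabilities are at most $\varepsilon-1/\sqrt n$ and
$\delta-1/\sqrt n$, and the other two terms are at most $1/\sqrt n$. By
\eqref{eq:tail} we have $N2^{-t}\ge1-\delta$, so $L\le2nN2^{-t}$. Hence
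$\log M\ge t-s-\frac32\log n-1$. This is \eqref{eq:ach}, because
$Q^{-1}(1-\varepsilon)=-Q^{-1}(\varepsilon)$.

Proposition~\ref{prop:conv} with $\eta=1/\sqrt n$ and the second inequality in
\eqref{eq:BE} force
$\log(M/n)<\tau_n(\imath(X;Y|Z),\varepsilon+\delta)+c$. This is
\eqref{eq:conv}.
\end{proof}

\begin{remark}
These are Theorems 11 and 12 of \cite{MH25}. There $V_1$ and $V_2$ appear as
the variances of $\log|\cX|-\imath(X|Y)$ and $\log|\cX|-\imath(X|Z)$, which are
the same numbers. Both leading terms are written there as the secret key
capacity, which they equal for a Markov chain $X-Y-Z$. For other sources we use
the leading terms with which \cite[Thms.~15 and 16]{MH25} apply the two bounds.
\end{remark}

\section{Achievability and Converse Bounds for the Foil PUF}\label{sec:puf}

\subsection{Attacker Model}

We use the model of \cite{MH25}. Fix an input quantizer with $q$ levels. Each
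cell yields an enrolled symbol $S$, a reconstructed symbol $\tS$ and public
quantization helper data $W$. The cells are iid, and $W$ is independent of $S$
(zero leakage). No other property of their joint law is needed.

Let $0\le p_d\le p_a\le1$. Independently of everything else, each cell is
destroyed with probability $p_d$, read digitally with probability $p_a-p_d$,
and read with analog equipment with probability $1-p_a$. The attacker knows
which case occurred and makes the observation in Table~\ref{tab:cases}. This is
the analog attacker. The digital attacker is the special case $p_a=1$.

The resulting source has $X=S$ and $Y=(\tS,W)$, and $Z$ consists of the case and
the observation. Proposition~\ref{prop:conv} allows the enrollment to use $W$,
since $W$ is part of $Z$. Put $\imath_0=-\log P_S(S)$ and
$\imath_1=\imath(S|\tS,W)$. Zero leakage gives $\imath(S|W)=\imath_0$, and
hence the last two columns of the table.

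\begin{table}[ht]
\caption{The three states of a PUF cell under attack}\label{tab:cases}
\centering
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
state & probability & observation & $\imath(X|Z)$ & $\imath(X;Y|Z)$\\
\hline
destroyed & $p_d$ & $W$ & $\imath_0$ & $\imath_0-\imath_1$\\
digital readout & $p_a-p_d$ & $W,\tS$ & $\imath_1$ & $0$\\
analog readout & $1-p_a$ & $W,\tS,S$ & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

\subsection{Digital and Analog Attacker}

\begin{theorem}\label{th:puf}
In this model, for fixed $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$,
the bounds \eqref{eq:ach} and \eqref{eq:conv} hold with
\begin{align*}
I(X;Y)-I(X;Z)&=(1-p_a+p_d)\,I(S;\tS|W)-(1-p_a)H(S),\\
I(X;Y|Z)&=p_d\,I(S;\tS|W),\\
V_1&=\Var\imath_1,\\
V_2&=p_d\,\Ex[\imath_0^2]+(p_a-p_d)\,\Ex[\imath_1^2]
-\bigl(p_aH(S)-(p_a-p_d)I(S;\tS|W)\bigr)^2,\\
V_c&=p_d\,\Ex[(\imath_0-\imath_1)^2]-p_d^2\,I(S;\tS|W)^2 .
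\end{align*}
\end{theorem}
\begin{proof}
We have $\imath(X|Y)=\imath_1$, $\Ex\imath_0=H(S)$ and
$\Ex\imath_1=H(S)-I(S;\tS|W)$. The state of a cell is independent of
$(\imath_0,\imath_1)$, so the remaining first and second moments are the
weighted sums over the rows of Table~\ref{tab:cases}.
\end{proof}

The key capacity is the supremum, over quantizers with $q$ levels, of the rates
that HDAs attain with vanishing $\varepsilon$ and $\delta$.

\begin{corollary}
In this model the key capacities against the two attackers satisfy
\begin{gather*}
C^q_{\mathrm{dig}}=\sup\ p_d\,I(S;\tS|W),\\
\sup\bigl[(1-p_a+p_d)I(S;\tS|W)-(1-p_a)H(S)\bigr]
\le C^q_{\mathrm{ana}}\le C^q_{\mathrm{dig}} .
\end{gather*}
\end{corollary}
\begin{proof}
In Theorem~\ref{th:puf} let $n\to\infty$, then $\varepsilon,\delta\to0$, and
optimize the quantizer. For $p_a=1$ the two leading terms agree.
\end{proof}

\begin{remark}
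The finite length formulas of \cite{MH25} use the empirical assumption
$I(S;\tS|W)=I(S;\tS)$. By zero leakage the two sides differ by $I(S;W|\tS)$, so
the assumption says exactly that $\imath_1=\imath(S|\tS)$ almost surely. With
this substitution, Theorem~\ref{th:puf} gives Theorems 13, 15 and 16 of
\cite{MH25}. Their Theorem 14 is discussed in Remark~\ref{rem:dispersion}.
\end{remark}

\section{Secret Sharing using Two-Way Communication}\label{sec:twoway}

With feedback, Alice can start from a very long list of masks and halve it until
Bob is able to decode. The length of the final list then adapts to Bob's actual
uncertainty.

\begin{proposition}\label{prop:twoway}
Let $X,Y,Z$ have finite alphabets and let $0<\eta<1$. Let $M,m$ be positive
integers such that $N=2^m\ge|\cX|$ and $\eta NP_{X|Y}(x|y)\ge M$ on the support
of $P_{XY}$. Then there is an $(\eta,\delta)_{\max}$ protocol with $M$ keys,
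where
\[
\delta=\Pr\bigl(\imath(X|Z)-\imath(X|Y)<\log(2M/\eta^3)\bigr)+(m+2)\eta .
\]
\end{proposition}
\begin{proof}
Regard $\cX$ as a subset of $G=\mathbb Z_N$. On the support of $P_{XY}$ define
the level
\[
\lambda(x,y)=\bigl\lfloor\log\bigl(\eta NP_{X|Y}(x|y)/M\bigr)\bigr\rfloor
\in\{0,\dots,m-1\},
\]
set $\lambda=-\infty$ elsewhere, and put $J=\lambda(X,Y)$.

Alice independently draws uniform elements $a_k\in G$ for $k\in[M]$ and
$b_u\in G$ for $u\in\{0,1\}^m$, and uniform indices $K$ and $U$. She publishes
$a$, $b$ and $F_0=X+b_U+a_K$. Then she announces the bits of $U$ one at a time,
so that $j=m-1,\dots,0$ bits remain hidden. A pair $(k,u)$ \emph{passes at
level $j$} if $u$ agrees with $U$ in the first $m-j$ bits and
$\lambda(F_0-b_u-a_k,Y)=j$. As soon as some pair passes, Bob tells Alice to stop
and outputs the $k$ of such a pair.

\emph{Reliability.} The pair $(K,U)$ passes exactly at level $J$. Given
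$(K,U,X,Y)$, the element $F_0-b_u-a_k$ is uniform for every other pair. The
conditional probability that another pair passes at some level is thus at most
\[
\sum_{j=0}^{m-1}\frac{M2^j}{N}\,\bigl|\{x:\lambda(x,Y)=j\}\bigr|
\le\sum_x\eta P_{X|Y}(x|Y)=\eta .
\]
Outside this event Bob stops at level $J$ and outputs $K$.

\emph{Secrecy.} Let $E^*$ be the view Eve would have if Bob always stopped at
level $J$. We have just shown that $\|P_{E|K=k}-P_{E^*|K=k}\|\le2\eta$. Let
$\mathcal G$ be the event $P_{X|Z}(X|Z)\le\eta^22^J/N$, and put
\[
f^{z,j}(x)=\Pr(X=x,\,J=j,\,\mathcal G\mid Z=z)\le\eta^22^j/N .
\]
For $v\in\{0,1\}^{m-j}$ let $b[v]$ be the list of the $2^j$ masks whose index
begins with $v$. Given $K=k$, $Z=z$, $a$ and $b$, the probability that
$\mathcal G$ holds, $J=j$, $U$ begins with $v$ and $F_0=g$ equals
\[
2^{j-m}f^{z,j}_{b[v]}(g-a_k).
\]
Replacing this by $2^{j-m}\,\overline{f^{z,j}}$ and integrating over $(z,a,b)$
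defines a measure $\mu$ on views that does not depend on $k$. By
Lemma~\ref{lem:mask} with $L=2^j$, the replacement costs at most $\eta$ in norm
for each $j$. Hence
\[
\|P_{E|K=k}-\mu\|\le2\eta+\Pr(\mathcal G^c)+m\eta .
\]
On $\mathcal G^c$ we have
$P_{X|Z}(X|Z)>\eta^22^J/N>\eta^3P_{X|Y}(X|Y)/(2M)$. Now apply
\eqref{eq:reference}.
\end{proof}

\begin{theorem}[\cite{HTW16}]\label{th:twoway}
Let $X-Y-Z$ be a Markov chain on finite alphabets, and fix
$\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Then \eqref{eq:conv} holds
with equality.
\end{theorem}
\begin{proof}
The Markov property gives $\imath(X|Z)-\imath(X|Y)=\imath(X;Y|Z)$. Put
\[
\eta=n^{-3/2},\qquad\tau=\tau_n(\imath(X;Y|Z),\varepsilon+\delta),\qquad
M=\lfloor\eta^32^{\tau-c-1}\rfloor,
\]
with a constant $c\ge0$ chosen below. If $M=0$, then $\tau\le\cO(\log n)$ and a
single key suffices. Otherwise $\log M\ge\tau-\cO(\log n)$.

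We have $M\le2^\tau\le2^{\cO(n)}$, and nonzero values of $P_{X^n|Y^n}$ are at
least $2^{-\cO(n)}$. So Proposition~\ref{prop:twoway} applies to $n$ samples
with some $m=\cO(n)$ that does not depend on $c$. Then
$(m+3)\eta\le\kappa/\sqrt n$ for a constant $\kappa$. Choosing $c$ according to
\eqref{eq:BE}, we obtain an $(\eta,\delta_0)_{\max}$ protocol with
$\delta_0=\varepsilon+\delta-\eta$, and $\delta_0\ge\delta$ for large $n$.

For each value of $E$, couple $K_A$ maximally with a uniform key $K'$. Then $K'$
is independent of $E$ and $\Pr(K'\ne K_A)\le\delta_0$. Using an independent
coin, let $K=K_A$ with probability $\delta/\delta_0$ and $K=K'$ otherwise. This
$K$ has secrecy parameter at most $\delta$, and $K_A=K_B=K$ fails with
probability at most $\eta+(\delta_0-\delta)=\varepsilon$.
\end{proof}

\begin{remark}\label{rem:dispersion}
Theorem 14 of \cite{MH25} states this equality for the digital attacker with $W$
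averaged out. It uses the conditional variance
\[
V_c'=V_c-p_d^2\,\Var\bigl(\Ex[\imath_0-\imath_1\mid S]\bigr)\le V_c ,
\]
whereas \cite{HTW16} and Theorem~\ref{th:twoway} have $V_c$. The printed
equality is therefore correct only if $V_c'=V_c$ or
$\varepsilon+\delta=\frac12$. The printed \emph{upper bound} follows from
\eqref{eq:conv} whenever $\varepsilon+\delta\le\frac12$, which includes all
parameters used in \cite{MH25}. Corollary 2 of \cite{MH25} is derived from the
difference between the two variances, and we make no claim about it.
\end{remark}

\section{Summary and Outlook}\label{sec:summary}

For iid cells and fixed $\varepsilon$ and $\delta$, the bounds of \cite{MH25}
follow from a variance estimate, a greedy packing, a change of measure and the
Berry--Esseen theorem. The saving comes from fixing the masks first, after which
secrecy holds for every choice of codewords and every key.

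Our codes are not efficient, and we have not recomputed the tables of
\cite{MH25}, which evaluate the expansions without their remainders.
Propositions~\ref{prop:ach} and~\ref{prop:conv} contain no unspecified
constants. Evaluating their tail probabilities directly would give rigorous cell
counts in this model at secrecy levels such as $\delta=2^{-128}$.

\begin{thebibliography}{LLBS14}
\small

\bibitem[AC93]{AC93} R.~Ahlswede and I.~Csisz\'ar. Common randomness in
information theory and cryptography. I. Secret sharing. \emph{IEEE Trans. Inf.
Theory}, 39(4), 1993.

\bibitem[BT12]{BT12} M.~Bellare and S.~Tessaro. Polynomial-time,
semantically-secure encryption achieving the secrecy capacity. arXiv:1201.3160.

\bibitem[Cuf13]{Cuf13} P.~Cuff. Distributed channel synthesis. \emph{IEEE
Trans. Inf. Theory}, 59(11), 2013.

\bibitem[DS05]{DS05} Y.~Dodis and A.~Smith. Entropic security and the
encryption of high entropy messages. In \emph{TCC}, 2005.

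\bibitem[Fei54]{Fei54} A.~Feinstein. A new basic theorem of information theory.
\emph{Trans. IRE Prof. Group Inf. Theory}, 4(4), 1954.

\bibitem[Fel71]{Fel71} W.~Feller. \emph{An Introduction to Probability Theory
and Its Applications}, volume II. Wiley, 2nd edition, 1971.

\bibitem[Hay06]{Hay06} M.~Hayashi. General nonasymptotic and asymptotic
formulas in channel resolvability and identification capacity and their
application to the wiretap channel. \emph{IEEE Trans. Inf. Theory}, 52(4), 2006.

\bibitem[Hay13]{Hay13} M.~Hayashi. Tight exponential analysis of universally
composable privacy amplification and its applications. \emph{IEEE Trans. Inf.
Theory}, 2013. arXiv:1010.1358.

\bibitem[H\"O17]{HO17} M.~Hiller and A.~G. \"Onalan. Hiding secrecy leakage in
leaky helper data. In \emph{CHES}, 2017.

\bibitem[HTW16]{HTW16} M.~Hayashi, H.~Tyagi, and S.~Watanabe. Secret key
agreement: General capacity and second-order asymptotics. \emph{IEEE Trans.
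Inf. Theory}, 2016. arXiv:1411.0735.

\bibitem[LLBS14]{LLBS14} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e.
Semantically secure lattice codes for the Gaussian wiretap channel. \emph{IEEE
Trans. Inf. Theory}, 2014. arXiv:1210.6673.

\bibitem[Mau93]{Mau93} U.~M. Maurer. Secret key agreement by public discussion
from common information. \emph{IEEE Trans. Inf. Theory}, 39(3), 1993.

\bibitem[MH25]{MH25} G.~Maringer and M.~Hiller. Information theoretic analysis
of PUF-based tamper protection. arXiv:2502.03221.

\bibitem[PB23]{PB23} M.~Pathegama and A.~Barg. Smoothing of binary codes,
uniform distributions, and applications. arXiv:2308.11009.

\bibitem[RW02]{RW02} A.~Russell and H.~Wang. How to fool an unbounded adversary
with a short key. In \emph{EUROCRYPT}, 2002.

\bibitem[SPS19]{SPS19} S.~Sharifian, A.~Poostindouz, and R.~Safavi-Naini. A
capacity-achieving one-message key agreement with finite blocklength analysis.
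arXiv:1905.04280.

\bibitem[TW15]{TW15} H.~Tyagi and S.~Watanabe. Converses for secret key
agreement and secure computing. \emph{IEEE Trans. Inf. Theory}, 61(9), 2015.

\bibitem[Wil26]{Wil26} M.~M. Wilde. Convex splitting by binary quantum
hypothesis testing. arXiv:2611.25496.

\bibitem[Wyn75]{Wyn75} A.~D. Wyner. The wire-tap channel. \emph{Bell Syst.
Tech. J.}, 54(8), 1975.

\bibitem[YSP19]{YSP19} W.~Yang, R.~F. Schaefer, and H.~V. Poor. Wiretap
channels: Nonasymptotic fundamental limits. \emph{IEEE Trans. Inf. Theory},
2019. arXiv:1706.03866.

\end{thebibliography}
\end{document}
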